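# LANGEVIN TRAJECTORY ESTIMATES OF ENTROPY

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

Non-parametric estimates of molecular entropy are usually computed from simulation snapshots spaced widely enough to be independent. We show that in high dimensions this spacing can discard essential information. We construct an estimator that averages a fixed polynomial in the positions and forces recorded along one stationary overdamped Langevin trajectory in $p$ coordinates. Assume that the Hessian of the potential and the Poincaré constant of the Boltzmann distribution are bounded by $L$, and that every harmonic restraint of stiffness $1/s$ gives a Poincaré constant at most $As$. Then $\exp\{CA^2\ln^4(ALp/\varepsilon)\}$ closely spaced frames give the entropy with root mean squared error $\varepsilon\le1/2$. The restraint condition holds with $A=1$ for convex potentials, and with $A$ independent of $p$ for weakly coupled multimodal torsional potentials with bounded barriers. When the eigenvalues of the Hessian lie between $1/2$ and $\sqrt p$, the number of frames is thus quasi-polynomial in $p$. For the same class and large $p$, we prove that no estimator reliably achieves an error of 1 from $\exp(p^{1/11})$ independent snapshots, even if their energies and forces are supplied.

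**Key Words and Phrases:** Entropy, free energy, harmonic restraint, Hermite polynomials, high dimension, Langevin dynamics, minimax lower bound, molecular simulation, torsional angles.

## 1. INTRODUCTION

The configuration of a molecule in thermal equilibrium is a random vector $X$ with $p$ coordinates. It takes values in $R^p$ or, in the case of torsional angles, in the torus $(R/2\pi Z)^p$. If $U$ is the potential energy in thermal units, the probability density function (pdf) of $X$ and its entropy are

$$f(x)=\frac{e^{-U(x)}}{\int e^{-U(y)}dy},\qquad H(f)=E[-\ln f(X)].\tag{1}$$

The mean energy is obtained from a simulation by averaging. The entropy also involves the unknown integral in (1), and it is the difficult part of the free energy.

Karplus and Kushick (1981) approximated $f$ by a normal pdf. Since torsional distributions are often skewed and multimodal, Singh, Misra, Hnizdo, Fedorowicz, and Demchuk (2003) argued for a non-parametric treatment. Extending Kozachenko and Leonenko (1987), they proposed the estimator

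$$\frac pn\sum_{i=1}^n\ln R_{i,k,n}+\ln\frac{n\pi^{p/2}}{\Gamma(p/2+1)}-\Psi(k),\tag{2}$$

where $R_{i,k,n}$ is the distance from the $i^{th}$ of $n$ snapshots to its $k^{th}$ nearest neighbor and $\Psi$ is the digamma function. Their snapshots were recorded far enough apart in time to be treated as independent. Their applications had $p=1$ and $p=4$, but their motivation came from large molecules.

For fixed $p$, the theory of (2) was developed by Delattre and Fournier (2017) and by Berrett, Samworth, and Yuan (2019), whose weighted version is efficient under conditions that include more than $p/2$ derivatives. Han, Jiao, Weissman, and Wu (2020) found minimax rates over Lipschitz balls, with exponents of order $1/p$. Young and Dunson (2019) bounded the bias of (2) for dependent observations. For growing $p$, Eldan (2011) proved that polynomially many independent points do not determine the volume of a convex body, and hence the entropy of a uniform distribution.

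Other methods use more than independent snapshots. Frenkel and Ladd (1984) run additional simulations with harmonic restraints. Annealing algorithms have polynomial cost for well-conditioned convex potentials when energies and forces can be evaluated at points of the user's choice (see Ge, Lee, and Lu, 2020). A single trajectory can in principle be reweighted to imitate other simulations (Donati, Hartmann, and Keller, 2017), but when all coordinates are perturbed the variance of the weights is typically exponential in $p$. Lin, Blanco, and Goddard (2003) obtain entropies from time correlations of one trajectory, through an approximate physical model.

In this paper we ask whether one unperturbed equilibrium trajectory of moderate length determines the entropy when $p$ is large and $U$ has no parametric form. We consider the stationary overdamped Langevin process

$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim f,\tag{3}$$

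where $B$ is a standard Brownian motion. A *frame* is a pair $(X_{j\Delta},\nabla U(X_{j\Delta}))$, where $\Delta$ is the recording interval. On the torus, $U$ is viewed as a periodic function on $R^p$, and angles are recorded without reduction modulo $2\pi$.

The Poincaré constant of a distribution is the least $c$ such that $\mathrm{Var}(g)\le cE|\nabla g|^2$ for all square integrable, weakly differentiable $g$. Let $U$ be smooth, let $L\ge1$, and let $A$ be a positive integer. We use two conditions.

**(C1)** The operator norm of $\nabla^2U$ is at most $L$ everywhere, and the Poincaré constant of $f$ is at most $L$.

**(C2)** For every $s>0$ and $y\in R^p$, the pdf on $R^p$ proportional to $\exp\{-U(x)-|x-y|^2/(2s)\}$ has Poincaré constant at most $As$.

Condition (C2) says that the molecule, when held by a spring, relaxes at most $A$ times more slowly than a free particle held by the same spring. Under (C1) and (C2), we obtain root mean squared error $\varepsilon\in(0,1/2]$ from at most

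$$\exp\{CA^2\ln^4(ALp/\varepsilon)\}\tag{4}$$

frames, where $C$ is an absolute constant. Here $\varepsilon$ is the error in the total entropy, and no derivative of $U$ beyond the second is bounded. We know of no earlier estimator from a single unperturbed trajectory with such a guarantee. We also show that the time dependence is essential. On the class $\frac12I\le\nabla^2U\le\sqrt p\,I$, where (4) is quasi-polynomial, independent snapshots require a sample size exceeding $\exp(p^{1/11})$ for large $p$.

The construction starts from de Bruijn's identity (Stam, 1959). This expresses the entropy through the long-time behavior of the molecule when it is tied by a spring to a noisy copy of its initial position. We never simulate the spring. We expand in its strength, and the coefficients are averages along the free trajectory. Because the anchor is a noisy copy, springs of all strengths preserve the same distribution. After the dependence on the extension of the spring is restricted to polynomials of low degree, the series converges at a rate that does not depend on $p$.

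Several ingredients have precedents. Alghamdi and Calmon (2021) combined an equivalent integral identity with polynomials to express entropy through the moments of a single snapshot. Dimension-free polynomial approximation of functions of a single snapshot is studied by Bizeul and Klartag (2025) and Bizeul (2027). Truncation of a generator by degree was used by Landim, Quastel, Salmhofer, and Yau (2004), and we control it with the exponential weights of Davies (1987). Our lower bound combines random perturbations, in the spirit of Eldan (2011), with moment matching, as in Wu and Yang (2016).

In Section 2, we define the estimator, bound its bias and mean squared error (Theorems 18 and 19), and prove the lower bound for independent snapshots (Theorem 22). Section 3 illustrates the construction for a normal distribution. Section 4 treats convex potentials, torsional potentials and free energy.

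## 2. TRAJECTORY ESTIMATOR OF ENTROPY

Condition (C1) is assumed through Theorem 19, and (C2) only where stated. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Let $\mu$ be the distribution with pdf $f$, and let $\gamma$ be the standard normal distribution on $R^p$. For a target error $\delta p$, where $0<\delta\le1/2$, put

$$\ell=\lceil\ln(100AL/\delta)\rceil,\qquad\tau=2A\ell,\qquad K=100A\ell^2,\qquad R=7K\tau.\tag{5}$$

Let $\mathcal P_K$ be the space of polynomials of degree at most $K$ in an auxiliary variable $z\in R^p$, with the inner product $(\cdot,\cdot)$ of $L^2(\gamma)$. Let $a_m=\partial/\partial z_m$, let $a_m^*$ be its adjoint in $\mathcal P_K$, and let $N=\sum_ma_m^*a_m$. These are explicit matrices in the Hermite basis. The matrix $N$ multiplies each Hermite polynomial by its degree, so $\|a_m\|\le\sqrt K$.

From two successive frames, form the matrix

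$$\Xi_j=\frac12\sum_{m=1}^p\Big[(X^m_{(j+1)\Delta}-X^m_{j\Delta})(a_m-a_m^*)+\Delta\,\partial_mU(X_{j\Delta})(a_m+a_m^*)\Big].\tag{6}$$

Let $M_j^{(r)}$ be the coefficient of $\theta^r$ in the product

$$(I+\theta\,\Xi_{j-1}-\theta^2\Delta N)\cdots(I+\theta\,\Xi_0-\theta^2\Delta N),\tag{7}$$

which is $I$ when $j=0$. Define

$$\Phi=h_0-\frac12\int_{e^{-\ell}}^{e^{\ell}}\ \sum_{i=1}^p\sum_{r=0}^Rs^{-r/2}\big(z_i,M^{(r)}_{\lfloor\tau s/\Delta\rfloor}z_i\big)\,\frac{ds}s,\tag{8}$$

where $h_0=\frac p2\ln(2\pi e^{\ell+1})$ on $R^p$ and $h_0=p\ln(2\pi)$ on the torus.

The integral in (8) is a finite sum of elementary integrals. Thus $\Phi$ is a polynomial of degree at most $R$ in the displacements and forces of the first $J=\lceil\tau e^\ell/\Delta\rceil$ steps, and its coefficients do not depend on $U$. The *trajectory estimator* $\hat H_n$ is the mean of the values of $\Phi$ on $n$ consecutive blocks of $J$ steps.

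Five lemmas connect $E\Phi$ with $H(f)$. Let $X\sim\mu$ and $Z\sim\gamma$ be independent. Put $Y_s=X+\sqrt sZ$, reduced modulo $2\pi$ on the torus, and $\phi(s)=E|E(Z\mid Y_s)|^2$.

**Lemma 9.** *We have*

$$\Big|H(f)-h_0+\frac12\int_{e^{-\ell}}^{e^\ell}\phi(s)\frac{ds}s\Big|\le3Lpe^{-\ell}.$$

**Proof.** The Poincaré inequality gives $\mu$ exponential tails, so we may integrate by parts. For even $q\ge2$,

$$E|\nabla U|^q=E\,\mathrm{div}\big(|\nabla U|^{q-2}\nabla U\big)\le L(p+q-2)\,E|\nabla U|^{q-2}.\tag{10}$$

The pdf $f_s$ of $Y_s$ satisfies

$$-\nabla\ln f_s(Y_s)=s^{-1/2}E(Z\mid Y_s)=E(\nabla U(X)\mid Y_s).$$

Its Fisher information is therefore $\phi(s)/s$, and this is at most $Lp$ by (10). With $S=e^\ell$, de Bruijn's identity gives

$$H(f_S)-H(f)=\frac12\int_0^S\phi(s)\frac{ds}s.$$

The interval $(0,e^{-\ell})$ contributes at most $Lpe^{-\ell}/2$.

On $R^p$, each coordinate of $X$ has variance at most $L$, so $h_0\le H(f_S)\le h_0+Lp/(2S)$. On the torus, $H(f_S)$ lies between the entropy of the wrapped normal noise and $h_0$. The difference of these two numbers is $p$ times the relative entropy of one wrapped normal coordinate with respect to the uniform distribution. That relative entropy is at most the chi-square divergence $2\sum_{j\ge1}e^{-j^2S}\le2/S$. The assertion follows in both cases. ∎

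We now introduce the spring. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu\otimes\gamma)$. For $\theta>0$, let

$$D_\theta=\nabla_x-\theta\nabla_z.$$

Its domain consists of all $F\in L^2(\mu\otimes\gamma)$ for which the distribution $D_\theta F$ is square integrable. Let $\mathcal H_\theta$ be the nonnegative self-adjoint operator of the closed form $\|D_\theta F\|^2$. Let $\mathcal H^K_\theta$ be the operator of the same form restricted to $L^2(\mu)\otimes\mathcal P_K$. On this subspace $\|\nabla_zF\|^2\le K\|F\|^2$, so the restricted form has the Sobolev space $H^1(\mu)\otimes\mathcal P_K$ as its domain, for every $\theta$.

In Lemmas 11, 12 and 16, we fix $s\in[e^{-\ell},e^\ell]$ and put $\theta=s^{-1/2}$ and $t=\tau s$. Thus $\theta^2t=\tau$.

**Lemma 11.** *The difference $\sum_i\langle z_i,e^{-t\mathcal H_\theta}z_i\rangle-\phi(s)$ is nonnegative. Under (C2), it is at most $pe^{-2\ell}$.*

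**Proof.** In the coordinates $(y,z)$, where $y=x+z/\theta$, the operator $D_\theta$ is $-\theta\nabla_z$ with $y$ held fixed. The kernel of $\mathcal H_\theta$ therefore consists of the functions of $Y_s$, and the projection onto it is $E(\cdot\mid Y_s)$. The spectral theorem gives the first assertion.

Given $Y_s=y$, the pdf of $Z$ is proportional to $\exp\{-U(y-z/\theta)-|z|^2/2\}$. By (C2) and scaling, its Poincaré constant is at most $A$. Hence

$$\|F-E(F\mid Y_s)\|^2\le A\theta^{-2}\|D_\theta F\|^2.$$

The nonzero spectrum of $\mathcal H_\theta$ lies in $[\theta^2/A,\infty)$, so the difference is at most $pe^{-\tau/A}=pe^{-2\ell}$. ∎

The next lemma shows that little is lost by restricting the degree in $z$, whatever the dimension.

**Lemma 12.** *For each $i$,*

$$\big|\langle z_i,e^{-t\mathcal H_\theta}z_i\rangle-\langle z_i,e^{-t\mathcal H^K_\theta}z_i\rangle\big|\le e^{-2\ell}.$$

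**Proof.** Let $\Pi_k$ be the projection onto Hermite degree $k$ in $z$, so that $\|\nabla_z\Pi_kF\|^2=k\|\Pi_kF\|^2$. Testing $D_\theta F$ against Hermite polynomials gives

$$\Pi_kD_\theta F=\nabla_x\Pi_kF-\theta\nabla_z\Pi_{k+1}F.\tag{13}$$

In particular, each $\Pi_k$ preserves the domain of $D_\theta$. Put

$$w_k=\exp\sqrt{\min(k,K+1)/A},\qquad w=\sum_kw_k\Pi_k.$$

Since $w_k$ is eventually constant, $w^2$ also preserves that domain. By (13),

$$\langle D_\theta F,D_\theta w^2F\rangle=\sum_k\Big[w_k^2\|\Pi_kD_\theta F\|^2-\theta(w_{k+1}^2-w_k^2)\langle\Pi_kD_\theta F,\nabla_z\Pi_{k+1}F\rangle\Big].$$

Completing the square in each term, we get

$$\langle D_\theta F,D_\theta w^2F\rangle\ge-\theta^2\sum_k(k+1)\sinh^2\Big(\ln\frac{w_{k+1}}{w_k}\Big)w_{k+1}^2\|\Pi_{k+1}F\|^2\ge-\frac{2\theta^2}A\|wF\|^2.$$

The last step uses $0\le\ln(w_{k+1}/w_k)\le\{A(k+1)\}^{-1/2}\le1$ and $\sinh^2x\le2x^2$ on $[0,1]$.

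Let $u(r)=e^{-r\mathcal H_\theta}z_i$. The preceding inequality gives $\frac d{dr}\|wu\|^2\le4\theta^2A^{-1}\|wu\|^2$. Since $\|wz_i\|\le e$, we have $\|wu(r)\|\le e^{1+4\ell}$ for $r\le t$. Also $w_{K+1}\ge e^{10\ell}$, and therefore

$$\|\Pi_{K+1}u(r)\|\le e^{1-6\ell},\qquad0\le r\le t.$$

Let $u^K(r)=e^{-r\mathcal H_\theta^K}z_i$ and $\Pi=\Pi_0+\dots+\Pi_K$. As $D_\theta u^K$ has degree at most $K$ in $z$, (13) gives, for $0<r<t$,

$$\begin{aligned}\frac d{dr}\langle u(r),u^K(t-r)\rangle&=-\langle D_\theta(I-\Pi)u(r),D_\theta u^K(t-r)\rangle\\&=\theta\langle\nabla_z\Pi_{K+1}u(r),D_\theta u^K(t-r)\rangle.\end{aligned}$$

Integrate over $(0,t)$ and use the energy bound $\int_0^t\|D_\theta u^K(r)\|^2dr\le1/2$. The difference in the statement is at most

$$\sqrt{(K+1)\tau/2}\;e^{1-6\ell}\le11A\ell^{3/2}e^{1-6\ell}\le e^{-2\ell}.\qquad∎$$

To express the restricted semigroup through the free trajectory, fix $i$. Define $\mathcal P_K$-valued processes by $v^{(-1)}=0$, $v^{(0)}=z_i$ and, for $r\ge1$,

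$$v_t^{(r)}=\sum_m\int_0^t\sigma_mv_u^{(r-1)}dB_u^m+\int_0^t\big(b_uv_u^{(r-1)}-Nv_u^{(r-2)}\big)du,\tag{14}$$

where $\sigma_m=(a_m-a_m^*)/\sqrt2$ and $b_u=\sum_m\partial_mU(X_u)a_m^*$. These are the continuous-time versions of the coefficients of (7).

**Lemma 15.** *Let $Q=(pe^\ell)^C$, with $C$ sufficiently large. For $\Delta\le1$, $0\le t\le\tau e^\ell$ and $0\le r\le R$, the random vectors $v_t^{(r)}$ and $M^{(r)}_{\lfloor t/\Delta\rfloor}z_i$ have root mean square at most $Q^r$. Their difference has root mean square at most $Q^r\sqrt\Delta$.*

**Proof.** Write $\underline u=\Delta\lfloor u/\Delta\rfloor$ and

$$e_u=\frac12\sum_m\{\partial_mU(X_{\underline u})-\partial_mU(X_u)\}(a_m+a_m^*).$$

By (3) and (6), $M_j^{(r)}z_i=\hat v^{(r)}_{j\Delta}$, where $\hat v^{(-1)}=0$, $\hat v^{(0)}=z_i$ and

$$\hat v_t^{(r)}=\sum_m\int_0^t\sigma_m\hat v_{\underline u}^{(r-1)}dB_u^m+\int_0^t\big\{(b_u+e_u)\hat v_{\underline u}^{(r-1)}-N\hat v_{\underline u}^{(r-2)}\big\}du.$$

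All of $L$, $K$, $R$ and $\tau e^\ell$ are at most $e^{C\ell}$. In this proof, $P$ denotes a quantity of the form $(pe^\ell)^C$, and $\|\cdot\|_q$ is the $L^q$ norm of a random vector or matrix. Stationarity, (10) and the Hessian bound give $\|b_u\|_{2R}\le P$ and $\|e_u\|_{2R}\le P\sqrt\Delta$.

Let $\alpha_r$ be the supremum over $t\le\tau e^\ell$ of $\|v_t^{(r)}\|_{2R/r}$ and $\|\hat v_t^{(r)}\|_{2R/r}$. Let $\beta_r$ be the supremum of $\|v_t^{(r)}-\hat v_{\underline t}^{(r)}\|_{2R/r}$. Thus $\alpha_0=1$ and $\alpha_{-1}=\beta_{-1}=\beta_0=0$. Apply Hölder's inequality to the ordinary integrals. To the stochastic integrals apply the martingale inequality

$$\Big\|\sum_m\int g_m\,dB^m\Big\|_q^2\le q\sum_m\int\|g_m\|_q^2\,du,\qquad q\ge2,$$

which holds in every Euclidean space. For $1\le r\le R$, we obtain

$$\alpha_r\le P(\alpha_{r-1}+\alpha_{r-2}),\qquad\beta_r\le P(\beta_{r-1}+\beta_{r-2})+P\sqrt\Delta\,(\alpha_{r-1}+\alpha_{r-2}).$$

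The last term accounts for $e_u$ and for the interval $[\underline t,t]$. By induction, $\alpha_r\le(2P)^r$ and $\beta_r\le r(2P)^r\sqrt\Delta$. Any $Q\ge4P$ will do. ∎

**Lemma 16.** *For each $i$,*

$$\Big|\langle z_i,e^{-t\mathcal H_\theta^K}z_i\rangle-\sum_{r=0}^R\theta^rE\big(z_i,v_t^{(r)}\big)\Big|\le e^{-2\ell}.$$

**Proof.** For complex $\zeta$, consider on the complexification of $H^1(\mu)\otimes\mathcal P_K$ the form

$$\|\nabla_xF\|^2-2\zeta\,\mathrm{Re}\langle\nabla_xF,\nabla_zF\rangle+\zeta^2\|\nabla_zF\|^2.$$

Since $\nabla_z$ is bounded, these forms are closed, and they are uniformly sectorial on bounded sets of $\zeta$. The associated operators $\mathcal H_\zeta^K$ have resolvents holomorphic in $\zeta$ (Kato, 1980, Section VII.4). The semigroup is a contour integral of the resolvent, so $e^{-u\mathcal H^K_\zeta}$ is entire in $\zeta$. The real part of the form equals

$$\|\nabla_xF-(\mathrm{Re}\,\zeta)\nabla_zF\|^2-(\mathrm{Im}\,\zeta)^2\|\nabla_zF\|^2\ge-K|\zeta|^2\|F\|^2.$$

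Hence $\|e^{-u\mathcal H_\zeta^K}\|\le e^{uK|\zeta|^2}$. Write $e^{-u\mathcal H_\zeta^K}z_i=\sum_r\zeta^rg_r(u)$. Cauchy's inequality on the circle $|\zeta|=2\theta$ gives

$$\sum_{r>R}\theta^r\|g_r(t)\|\le2^{-R}e^{4K\tau}\le e^{-2\ell}.$$

It remains to identify $g_r$. Let $\mathcal L=\sum_m(\partial_m^2-\partial_mU\,\partial_m)$ be the generator of (3). For a smooth, compactly supported $\mathcal P_K$-valued function $F$ of $x$, integration by parts gives

$$-\mathcal H_\zeta^KF=\mathcal LF+\zeta\mathcal VF-\zeta^2NF,\qquad\mathcal VF=\sum_m\big\{(a_m^*-a_m)\partial_mF+\partial_mU\,a_mF\big\}.$$

Comparing powers of real $\zeta$, with $g_{-1}=0$ and $g_0=z_i$, we find for $r\ge1$ that

$$\langle g_r(u),F\rangle=\int_0^u\big\{\langle g_r,\mathcal LF\rangle+\langle g_{r-1},\mathcal VF\rangle-\langle g_{r-2},NF\rangle\big\}du'.\tag{17}$$

Now put $\tilde g_r(u)(x)=E(v_u^{(r)}\mid X_u=x)$, for $r\le R$ and $u\le t$. Apply Itô's formula to $(v_u^{(r)},F(X_u))$, using (3) and (14). The covariation term is $\sum_m((a_m-a_m^*)v_u^{(r-1)},\partial_mF(X_u))\,du$, and the stochastic integrals have mean zero by Lemma 15. Thus the functions $\tilde g_r$ also satisfy (17).

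Suppose that the two families agree below order $r$. Then $d=g_r-\tilde g_r$ is bounded in norm on $[0,t]$ and satisfies $\langle d(u),F\rangle=\int_0^u\langle d,\mathcal LF\rangle du'$. Smooth compactly supported functions form a core for $\mathcal L$ (Bakry, Gentil, and Ledoux, 2014, Corollary 3.2.2), so this holds for all $F$ in the domain of $\mathcal L$. Projecting onto bounded spectral intervals of $\mathcal L$ and applying Gronwall's inequality gives $d=0$. By induction, $\langle z_i,g_r(t)\rangle=E(z_i,v_t^{(r)})$ for all $r\le R$. ∎

We can now bound the bias. Put $\Lambda=(pe^\ell)^{C_0R}$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 18.** *Let $\Delta\le1/\Lambda$. Under (C1) and (C2),*

$$|E\Phi-H(f)|\le\delta p/2.$$

*Under (C1) alone, $E\Phi\le H(f)+\delta p/2$, for any choice of $A$ in (5).*

**Proof.** By Lemma 15, replacing $M^{(r)}_{\lfloor\tau s/\Delta\rfloor}z_i$ by $v^{(r)}_{\tau s}$ changes the mean of the sum over $r$ in (8) by at most

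$$(R+1)(Qe^\ell)^R\sqrt\Delta\le e^{-2\ell}.$$

By Lemmas 11, 12 and 16, the mean of the double sum in (8) is therefore within $4pe^{-2\ell}$ of $\phi(s)$. Lemma 9 gives

$$|E\Phi-H(f)|\le3Lpe^{-\ell}+4\ell pe^{-2\ell}\le4Lpe^{-\ell}\le\delta p/2.$$

Without (C2), the mean of the double sum is still at least $\phi(s)-3pe^{-2\ell}$. This proves the second assertion. ∎

Thus, up to the error $\delta p/2$, the entropy is the equilibrium average of a single observable of the trajectory. The next theorem is our main result.

**Theorem 19.** *Let $\Delta\le1/\Lambda$ and $n\ge\Lambda$. Under (C1) and (C2),*

$$E\big(\hat H_n-H(f)\big)^2\le\delta^2p^2.$$

*Under (C1) alone, the same bound holds for the positive part of $\hat H_n-H(f)$. With $\Delta=1/\Lambda$ and $n=\lceil\Lambda\rceil$, the number of frames, the length of the trajectory and the number of arithmetic operations are each at most*

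$$(ALp/\delta)^{CA^2\ln^3(AL/\delta)}.$$

*For $\delta=\varepsilon/p$ with $0<\varepsilon\le1/2$, they are bounded by (4).*

**Proof.** By Lemma 15, the standard deviation of $\Phi$ is at most $\ell p(R+1)(Qe^\ell)^R$. By (C1), the semigroup of (3) contracts centered functions in $L^2(\mu)$ by the factor $e^{-u/L}$ in time $u$. A block has duration $J\Delta\ge L$. Conditioning on the last state of one block and the first state of a later block, we see that two blocks with $j$ blocks between them have covariance at most $e^{-j}\mathrm{Var}(\Phi)$ in absolute value. Hence

$$\mathrm{Var}(\hat H_n)\le\frac{5\,\mathrm{Var}(\Phi)}n\le\frac{\delta^2p^2}4$$

when $C_0$ is large enough. Theorem 18 now gives both error bounds.

The estimator uses $nJ+1\le\Lambda^3$ frames. The matrices have order $\dim\mathcal P_K\le(p+1)^K\le\Lambda$, and their coefficients are computed from the recursion $M_{j+1}^{(r)}=M_j^{(r)}+\Xi_jM_j^{(r-1)}-\Delta NM_j^{(r-2)}$. The work is therefore polynomial in $\Lambda$. Finally, $R=1400A^2\ell^3$. ∎

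We now compare this with estimators based on independent snapshots. We construct two families of potentials, each with $k$ stiff collective coordinates that are too complicated to be learned from the sample. The stiffnesses are chosen so that the energy and force at a snapshot have nearly the same distribution in both families, while the entropies differ. Two lemmas are needed.

Let $T_k$ be the Chebyshev polynomial of degree $k\ge4$. For $\omega\in\{1,e^{-8}\}$, let $b_1,\dots,b_k$ be the roots of $T_k(4b-3)=1-\omega$. They all lie in $(1/2,1)$. Put $V_\omega=\frac12\sum_jb_j\eta_j^2$, where the $\eta_j$ are independent standard normal variables.

**Lemma 20.** *(a) We have $1-b_j\ge\omega/(4k^2)$ and $\prod_j(1-b_j)=2\omega8^{-k}$. For $1\le m<k$, the sum $\sum_jb_j^m$ does not depend on $\omega$.*

*(b) The total variation distance between the two distributions of $V_\omega$ is at most $Cke^{-k/70}$.*

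**Proof.** (a) The first assertion follows from $T_k(1)=1$ and $|T_k'|\le k^2$ on $[-1,1]$. The others follow from Newton's identities and

$$\prod_j(b-b_j)=2\cdot8^{-k}\{T_k(4b-3)-1+\omega\}.$$

(b) The characteristic function of $V_\omega$ is $\prod_j(1-itb_j)^{-1/2}$. For $|t|\le1/2$, the power series of the two logarithms agree below order $k$, by (a). The logarithms, and hence the characteristic functions, differ there by at most $2^{-k}$. For $|t|>1/2$, both functions are bounded by $(1+t^2/4)^{-k/4}$, whose integral over that set is at most $C(17/16)^{-k/4}\le Ce^{-k/70}$. By Fourier inversion, the two densities differ by at most $Ce^{-k/70}$ everywhere. Each distribution gives mass at most $P(\chi_k^2>2k)\le(2/e)^{k/2}$ to the complement of $[0,k]$. ∎

From now on, $k=\lfloor p^{1/10}\rfloor$ and $\kappa=4e^8k^3$. For a real $d\in[k,\kappa]$ with integer part $d'$, define a Gaussian field on $R^p\setminus\{0\}$ by

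$$g(x)=\sqrt{1-d+d'}\;G\cdot(x/|x|)^{\otimes d'}+\sqrt{d-d'}\;G'\cdot(x/|x|)^{\otimes(d'+1)},$$

where the tensors $G$ and $G'$ have independent standard normal entries. Its covariance at $x$ and $y$ is

$$\xi(\rho)=(1-d+d')\rho^{d'}+(d-d')\rho^{d'+1},$$

where $\rho$ is the cosine of the angle between $x$ and $y$. Since $\xi(1)=1$ and $\xi'(1)=d$, the vector $(g(x),|x|d^{-1/2}\nabla g(x))$ is standard normal in $R\times x^\perp$. We call it the *jet* of $g$ at $x$.

**Lemma 21.** *Let $g_1,\dots,g_k$ be independent fields of this kind, with parameters $d_1,\dots,d_k\in[k,\kappa]$. The following hold for all large $p$.*

*(a) With probability $1-o(1)$, for all $j$, all $|x|\ge\sqrt p/4$ and $m=0,1,2$,*

$$\|\nabla^mg_j(x)\|_{op}\le C\sqrt{p\ln p}\,(d_j/p)^{m/2}.$$

*(b) Let $x_1,\dots,x_M$, with $M\le e^{5k}$, be independent standard normal points, independent of the fields. Replacing all the jets at these points by conditionally independent standard normal vectors changes the joint distribution of the points and jets by at most $e^{-10k}$ in total variation.*

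**Proof.** (a) Let $x$ and $v$ be real unit vectors. For complex $|\zeta|\le1/(4\sqrt d)$, put

$$e(\zeta)=\frac{x+\zeta v}{\sqrt{(x+\zeta v)\cdot(x+\zeta v)}}.$$

Since $e\cdot e=1$, its Hermitian norm satisfies $|e|^2=1+2|\mathrm{Im}\,e|^2\le1+C/d$. Its tensor powers of orders $d'$ and $d'+1$ are therefore bounded. Cauchy's inequality gives $\mathrm{Var}(\partial_v^mg(x))\le Cd^m$ for $m\le3$, and polarization gives the same bound for mixed derivatives.

For $m\le2$, the Gaussian process $d^{-m/2}\partial_v^mg(x)$, indexed by pairs of unit vectors, thus has bounded variance and is $C\sqrt d$-Lipschitz in $L^2$. By Dudley's inequality in its tail form (Vershynin, 2018, Section 8.1), its largest absolute value exceeds $C\sqrt{p\ln p}$ with probability at most $Ce^{-p}$. A union bound and homogeneity prove (a).

(b) Except with probability at most $M^2e^{-\sqrt p/2}$, all pairs of points have $|\rho|\le p^{-1/4}$. Given such points, the jets form a normal vector of dimension $Mkp$ with covariance matrix $I+\Sigma$. Each entry of $\Sigma$ is bounded by a sum $|\xi(\rho)|+|\xi'(\rho)|+|\xi''(\rho)|\le p^{2-k/4}$. By Pinsker's inequality, the distance from the standard normal distribution is at most the Frobenius norm of $\Sigma$, once that norm is below $1/2$. The total error is at most

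$$M^2e^{-\sqrt p/2}+Mkp^{3-k/4}\le e^{-10k}.\qquad∎$$

**Theorem 22.** *Let $p$ be sufficiently large and let $n\le\exp(p^{1/11})$. Let $\tilde H$ be any estimator based on the records $(X_i,U(X_i),\nabla U(X_i))$, $i=1,\dots,n$, where the $X_i$ are independent with pdf (1). There is a smooth potential $U$ on $R^p$, with $\frac12I\le\nabla^2U\le\sqrt p\,I$, for which*

$$P\big(|\tilde H-H(f)|>1\big)\ge1/3.$$

**Proof.** For each value of $\omega$, put $\lambda_j=b_j/(1-b_j)$ and $d_j=\kappa/\lambda_j$. By Lemma 20(a), $1\le\lambda_j\le\kappa/k$, so $d_j\in[k,\kappa]$. Take the fields of Lemma 21.

Let $h$ be a smooth even function with $0\le h''\le1$, $|h'|\le2\sqrt k$, and $h(u)=u^2/2$ for $|u|\le\sqrt k$. Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to 0 on $[0,1/4]$ and to 1 on $[1/2,\infty)$. Define

$$W_0(x)=\sum_{j=1}^kh\big(\sqrt{\lambda_j}\,g_j(x)\big),\qquad W(x)=\chi\Big(\frac{|x|}{\sqrt p}\Big)W_0(x),\qquad U(x)=\frac{|x|^2}2+W(x).\tag{23}$$

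*The Hessian.* On the event in Lemma 21(a), and for $|x|\ge\sqrt p/4$,

$$W_0\le Ck^{5/2}\sqrt{p\ln p},\qquad|\nabla W_0|\le Ck^3\sqrt{\ln p}.$$

The first two derivatives of the cutoff are $O(p^{-1/2})$ and $O(p^{-1})$, so the terms of $\nabla^2W$ that contain them are $o(1)$. Moreover,

$$\nabla^2W_0=\sum_j\lambda_jh''\,\nabla g_j\nabla g_j^T+\sum_j\sqrt{\lambda_j}\,h'\,\nabla^2g_j.$$

The first sum is nonnegative definite, with norm at most $Ck^4\ln p=o(\sqrt p)$. The second has norm at most $Ck^{9/2}\sqrt{(\ln p)/p}=o(1)$. Thus $U$ satisfies the required bounds with probability $1-o(1)$.

*A model with independent jets.* Draw $x\sim\gamma$ and $k$ independent standard normal jets at $x$. Compute $W_0$ and $\nabla W_0$ from them, and accept the point with probability $e^{-W_0}$. Given acceptance, $x$ is still standard normal. The variables $u_j=\sqrt{\lambda_j}\,g_j$ are independent of $x$ and of each other, with densities proportional to $\exp\{-h(u)-u^2/(2\lambda_j)\}$.

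If $h(u)$ were $u^2/2$ everywhere, $u_j$ would be $N(0,b_j)$. For $|u|\ge\sqrt k$, we have $\sqrt k|u|/2\le h(u)\le u^2/2$. Consequently, the distribution of $(u_j)$ is within $Cke^{-k/2}$ of $\prod_jN(0,b_j)$ in total variation, and all $|u_j|\le\sqrt k$ except with probability $Cke^{-k/2}$. The same tail bound shows that the acceptance probability $q_\omega$ and the conditional mean $m_\omega$ of $W_0$ satisfy

$$q_\omega=(1+o(1))\prod_j(1-b_j)^{1/2}=(1+o(1))(2\omega8^{-k})^{1/2},\qquad m_\omega=\frac12\sum_jb_j+o(1).\tag{24}$$

In particular, $q_\omega\ge e^{-2k}$ for large $p$.

Given $x$ and $(u_j)$, the gradient $\nabla W_0$ is a centered isotropic normal vector in $x^\perp$. Since $\lambda_jd_j=\kappa$, its variance in each direction is $\kappa|x|^{-2}\sum_jh'(u_j)^2$. When all $|u_j|\le\sqrt k$, this equals $2\kappa W_0/|x|^2$. Up to an error $Cke^{-k/2}$, an accepted record is therefore generated from $V_\omega$ by a random mechanism that does not depend on $\omega$. By Lemma 20(b), the two distributions of $n$ accepted records are within $Cnke^{-k/70}=o(1)$ in total variation.

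*The actual data.* Given the fields, an independent sample from $f$ is obtained by proposing standard normal points and accepting them with probability $e^{-W}$. Consider the first $M=\lceil e^{4k}\rceil$ proposals. With probability $1-o(1)$, they all have norm greater than $\sqrt p/2$, where $W=W_0$. By Lemma 21(b), the proposals and their jets can be coupled with those of the independent model, with failure probability $o(1)$. In that model at least $n$ proposals are accepted with probability $1-o(1)$, because $Mq_\omega\ge e^{2k}$. Hence the two distributions of the actual data, averaged over the fields, are within $o(1)$ in total variation.

*The entropies.* From (23),

$$H(f)=\frac p2\ln(2\pi e)+\ln\int e^{-W}d\gamma+\frac{\int\{W+(|x|^2-p)/2\}e^{-W}d\gamma}{\int e^{-W}d\gamma}.$$

For $w\ge0$, both $e^{-w}$ and $we^{-w}$ lie in $[0,1]$. Replacing $W$ by $W_0$ therefore changes each integral by at most $e^{-cp}$. After this replacement the term with $|x|^2-p$ vanishes, since $W_0$ depends only on $x/|x|$.

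The integrals of $e^{-W_0}$ and $W_0e^{-W_0}$ have means $q_\omega$ and $q_\omega m_\omega$. Their variances are at most $e^{-10k}$, by Lemma 21(b) with $M=2$. As $q_\omega\ge e^{-2k}$ and $m_\omega\le k$, it follows that

$$H(f)=\frac p2\ln(2\pi e)+\ln q_\omega+m_\omega+o_P(1).$$

By (24) and Lemma 20(a), the two deterministic values on the right differ by $4+o(1)$.

The data distributions are asymptotically indistinguishable, so the two averaged probabilities of the event $|\tilde H-H(f)|\le1$ have sum at most $1+o(1)$. For one value of $\omega$, the averaged probability of a larger error is at least $1/2-o(1)$. This remains true after conditioning on the Hessian bounds, and so some realization of $U$ has the stated properties. ∎

**Remark 25.** *Theorem 19 concerns the exact stationary dynamics (3), with all $p$ coordinates and forces recorded. We have not proved it for Newtonian dynamics, for records of positions alone, or for the marginal entropy of a subset of the coordinates. The constants in (5) are far too large for direct numerical use. We do not know whether (4) can be replaced by a polynomial in $p/\varepsilon$ when $A$ and $L$ are fixed.*

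## 3. EXAMPLE

We illustrate the construction with $p=1$ and $U(x)=\lambda x^2/2$. The orthonormal functions $\sqrt\lambda\,x$ and $z$ span an invariant subspace of $\mathcal H_\theta$, on which it acts as

$$\begin{pmatrix}\lambda&-\theta\sqrt\lambda\\-\theta\sqrt\lambda&\theta^2\end{pmatrix}.$$

Thus $K=1$ already causes no error, and

$$\langle z,e^{-t\mathcal H_\theta}z\rangle=\frac{\lambda+\theta^2e^{-(\lambda+\theta^2)t}}{\lambda+\theta^2}=1-\frac{1-e^{-\lambda t}}\lambda\,\theta^2+\cdots.\tag{26}$$

As $t\to\infty$, this tends to $\phi(s)=\lambda s/(1+\lambda s)$. The formula in Lemma 9, integrated over $(0,S)$, becomes

$$\frac12\ln(2\pi eS)-\frac12\ln(1+\lambda S),$$

which tends to the normal entropy $\frac12\ln(2\pi e/\lambda)$.

The limit of (26) has poles at $\theta=\pm i\sqrt\lambda$, so its power series diverges for stiff springs. For finite $t$, the poles cancel and (26) is entire. This is why the expansion is made at a finite time.

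The coefficients can be recovered from the free trajectory. For $K=1$, (14) gives $v_t^{(1)}=B_t/\sqrt2$, a constant polynomial in $z$, and

$$\big(z,v_t^{(2)}\big)=-t-\frac12\int_0^tB_u\,dB_u+\frac1{\sqrt2}\int_0^tU'(X_u)B_u\,du.$$

Here $\sqrt2B_u=X_u-X_0+\int_0^uU'(X_r)\,dr$ is determined by the positions and forces. Since $E[U'(X_u)B_u]=\sqrt2(1-e^{-\lambda u})$, the mean of $(z,v_t^{(2)})$ is $-(1-e^{-\lambda t})/\lambda$, in agreement with (26).

## 4. APPLICATIONS

We first consider a single anharmonic well, the situation in which the normal approximation is commonly used. The ratio of the largest to the smallest force constant enters (4) only through its logarithm.

**Corollary 27.** *Let $U$ be smooth on $R^p$, with $L^{-1}I\le\nabla^2U\le LI$. For $0<\varepsilon\le1/2$, the trajectory estimator attains root mean squared error $\varepsilon$ from $\exp\{C\ln^4(Lp/\varepsilon)\}$ frames. In particular, on the class in Theorem 22 it attains root mean squared error $1/p$ from $\exp(C\ln^4p)$ frames.*

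**Proof.** A pdf whose potential has Hessian at least $\lambda I$ has Poincaré constant at most $1/\lambda$ (Bakry, Gentil, and Ledoux, 2014, Chapter 4). Thus (C1) holds, and (C2) holds with $A=1$. Apply Theorem 19. ∎

On this class and for large $p$, neither (2) nor any other estimator reliably achieves even an error of 1 from the same number of independent snapshots.

Convexity is not required. The next result allows torsional potentials with skewed and multiple wells, and with interactions among any number of angles.

**Corollary 28.** *Let $U$ be smooth on the torus. Suppose that $U$ varies by at most $\beta$ when any one angle is changed, and that*

$$\max_i\sum_{j\ne i}\sup_x|\partial_i\partial_jU(x)|\le\frac15.$$

*Then (C1) and (C2), and hence Theorem 19, hold with $A=\lceil2e^\beta\rceil$ and $L=\max(A,\sup_x\|\nabla^2U(x)\|_{op})$.*

**Proof.** Consider either $f$ or a restrained pdf from (C2). Let $c_{ij}$ be the largest total variation change in the conditional distribution of $x_i$, given the other coordinates, that is caused by changing $x_j$ alone. By periodicity, the logarithm of the ratio of the two conditional densities has oscillation at most $\pi^2\sup|\partial_i\partial_jU|$. The total variation distance is at most one quarter of this oscillation. Therefore $\sum_{j\ne i}c_{ij}\le\pi^2/20<1/2$.

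Wu (2006) proved that if the matrix $(c_{ij})$ has spectral radius $r<1$, then

$$(1-r)\,\mathrm{Var}(g)\le\sum_iE\,\mathrm{Var}(g\mid x_j,\ j\ne i).$$

Each conditional distribution is a perturbation, with oscillation at most $\beta$ in the logarithm, of the uniform distribution on the circle or of a normal distribution with variance $s$. Its Poincaré constant is accordingly at most $e^\beta$ or $se^\beta$. Both conditions follow. ∎

For example, let $U$ be a sum of trimodal von Mises terms $\beta_i\cos3x_i$, the form used for methanol by Demchuk and Singh (2001). With bounded nonzero $\beta_i$, the pdf has $3^p$ modes, and $A$ and $L$ do not depend on $p$. Any smooth coupling that preserves the bounds in Corollary 28 may be added. The constant $A$ does grow exponentially with the barrier height.

Finally, the free energy in thermal units is

$$-\ln\int e^{-U(x)}dx=E[U(X)]-H(f).$$

By (C1) and (10), $\mathrm{Var}\,U(X)\le L^2p$. If the energy is recorded at the start of each block, the mean of these values has variance at most $5L^2p/n\le\delta^2p^2$. Subtracting $\hat H_n$ gives, under (C1) and (C2), the free energy with root mean squared error at most $2\delta p$ from the same trajectory.
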